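\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\J}{\mathcal J}
\newcommand{\F}{\mathcal F}
\newcommand{\ee}{\mathbf e}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Wide Networks Remain Hard to Learn under Sobolev Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Sobolev training, each example carries the gradient of the target as well as its value. This information defeats the standard hard instances for learning one-hidden-layer ReLU networks from Gaussian inputs, because they hide a low-dimensional subspace and every gradient lies in it. We ask whether gradient labels make these networks learnable in polynomial time. Under the learning with errors (LWE) assumption with polynomial modulus, we prove that they do not. We construct $1$-Lipschitz networks of polynomial width whose values and gradients are indistinguishable from labels independent of the input. This holds for Gaussian label noise of size $2^{-B}$, for any prescribed polynomial $B$ in the dimension, and for noiseless labels rounded to $B$ bits. If LWE is subexponentially hard, the optimal running time depends on the width $N$ as $2^{N^{\Theta(1)}}$.
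\end{abstract}

\section{Introduction}

Sobolev training \cite{czarnecki} fits a network to both the values and the derivatives of a target. Such data are available when one network is distilled into another, when a simulator is differentiable, and when a model publishes gradient explanations of its predictions. The statistical theory is well developed. Yang and He \cite{yanghe}, building on \cite{yyx}, compare deeper and wider networks under Sobolev losses. Their key observation is that a derivative of a network is a low-degree polynomial in the weights once the gates are fixed. Derivatives therefore obey the same pseudo-dimension bounds as the network, and polynomially many examples suffice to minimize the Sobolev loss.

That theory assumes that the empirical minimizer can be found. We study the computational question for the simplest wide architecture:
\begin{quote}
Can $1$-Lipschitz ReLU networks with one hidden layer be learned in polynomial time from their values and gradients at random Gaussian inputs?
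\end{quote}
To our knowledge this question has been open. It lies between two settings with opposite answers.

If the learner chooses the inputs, the problem is easy. Milli et al.\ \cite{milli} recover networks with linearly independent weights from gradient queries, and Chen, Klivans and Meka \cite{ckm} learn arbitrary one-hidden-layer networks from value queries.

If the learner sees only values at random inputs, the problem is hard. The algorithm of \cite{dk} takes time $(dN/\varepsilon)^{O(N^2)}$ in dimension $d$ and width $N$, and there are superpolynomial lower bounds for correlational queries \cite{goel,dkkz}. The work closest to ours is that of Li, Zadik and Zampetakis \cite{lzz}. Following \cite{szb}, they derive hardness with polynomially small Gaussian noise from continuous LWE \cite{brst,gvv}. Noise-free hardness is known for two hidden layers \cite{cgkm}.

These one-hidden-layer constructions do not survive gradient labels. The target in \cite{szb,lzz} depends on a single secret direction, which one accurate nonzero gradient reveals. The targets in \cite{goel,dkkz} depend on a small subspace, which the gradients span. Two natural repairs also fail. The gradient cannot be made to vanish on nearly all inputs, since $\|\nabla f\|\le1$ and $\E\|\nabla f\|^2\ge\operatorname{Var}f$. Nor can a reduction cover the secret direction with neurons that it knows, since it could subtract them and find the secret by itself. Table~\ref{tab} compares our answer with the earlier results.

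\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Inputs & Labels & Noise & Complexity\\
\midrule
chosen & values & none & polynomial \cite{ckm}\\
Gaussian & values & $1/\poly(d)$ & hard \cite{lzz}\\
Gaussian & values and gradients & $2^{-\poly(d)}$ & hard (Corollary~\ref{cor:learn})\\
Gaussian & values and gradients & rounding only & hard (Corollary~\ref{cor:round})\\
Gaussian & values and gradients & at most $1$ & $\poly(d)(N/\varepsilon)^{O(N)}$ (Proposition~\ref{prop:alg})\\
\bottomrule
\end{tabular}
\caption{Learning one-hidden-layer ReLU networks. ``Hard'' means superpolynomial time under a lattice assumption.}\label{tab}
\end{table}

Our contributions are the following.

$\bullet$ We reduce LWE to learning one-hidden-layer networks from Sobolev examples. The lower bound covers all efficient algorithms, whatever their loss function or hypothesis class.

$\bullet$ We show that neurons can supply the noise that hides other neurons. This lowers the required label noise to $2^{-B}$ at a cost in width linear in $B$, with no change in the assumption. Discarding the gradients strengthens the noise level of \cite{lzz} in Table~\ref{tab}.

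$\bullet$ We deduce hardness of model extraction from finite-precision gradient explanations and from very local queries.

\subsection{Organization of the paper}
Section~\ref{sec:pre} fixes notation and states the assumption. Section~\ref{sec:main} contains the main theorem and a sketch of its proof. Section~\ref{sec:app} gives the applications, and Section~\ref{sec:alg} a complementary algorithm. Full proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Neural networks}

\textbf{1}. Let $\sigma(t)=\max\{t,0\}$. The class $\F_{d,N}$ consists of the functions on $\R^d$ of the form
\[
f(x)=c+\sum_{j=1}^Na_j\sigma(\ip{u_j}{x}+b_j),\qquad \|u_j\|=1,\quad\sum_j|a_j|\le1,\quad|f(0)|\le1 .
\]
They are $1$-Lipschitz. The \emph{jet} of $f$ is $\J f=(f,\nabla f)\in\R^{1+d}$, defined almost everywhere. Higher derivatives vanish almost everywhere.

\textbf{2}. We write $\T=\R/\Z$ and $\ee(t)=\exp(2\pi it)$. The standard Gaussian density in any dimension is $\varphi$.

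\textbf{3}. The security parameter $n$ is always sufficiently large. A quantity is \emph{negligible} if it is $n^{-\omega(1)}$. We write $X\simeq X'$ if two random variables are within total variation distance $n^{O(1)}2^{-n}$. For integrable functions, $\simeq$ refers to the $L^1$ distance.

\textbf{4}. As is usual for continuous lattice problems, reductions are described in real arithmetic. They use linear algebra, elementary functions, zeros of classical orthogonal polynomials, and samples from explicit one-dimensional distributions. Polynomially many bits suffice to implement them with exponentially small error.

\subsection{Learning with errors}

Fix a modulus $q$ with $16n\le q\le\poly(n)$. Fix also an integer-valued error distribution $\chi$ for which $\kappa=\E\,\ee(\chi/q)$ is efficiently computable and $|\kappa|\ge1/2$.

\begin{definition}[LWE with binary secrets]
An \emph{LWE sample} with secret $w\in\{\pm1\}^n$ is a pair $(a,\ip aw+\chi\bmod q)$ with $a$ uniform in $\Z_q^n$ and an independent error. A \emph{uniform sample} is a uniform element of $\Z_q^n\times\Z_q$. The LWE problem is to distinguish independent LWE samples with a common uniform secret from independent uniform samples.
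\end{definition}

\begin{assumption}\label{ass}
For some such $q$ and $\chi$, every polynomial-time algorithm has negligible advantage on the LWE problem.
\end{assumption}

For suitable discrete Gaussian errors this follows from standard LWE with polynomial modulus \cite{blprs,mic}. It therefore follows from the quantum worst-case hardness of approximating lattice problems within polynomial factors \cite{regev}.

\section{Hardness of Sobolev Training for Wide Networks}\label{sec:main}

\subsection{The learning problem}

A \emph{Sobolev example} for $f$ at noise level $\delta$ is a pair
\[
(x,\ \J f(x)+\delta\xi),\qquad x\sim\mathcal N(0,I_d),\quad \xi\sim\mathcal N(0,I_{1+d})\ \text{independent}.
\]
An algorithm \emph{learns} $\F_{d,N}$ to error $\varepsilon$ if, for every $f\in\F_{d,N}$, it maps independent examples to a hypothesis $\hat f$ with $\E_x(\hat f(x)-f(x))^2\le\varepsilon$, with probability at least $2/3$. The running time includes the time needed to evaluate $\hat f$. We ask only for small $L^2$ error, so our lower bounds also apply to the $H^1$ error.

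\subsection{Main results}

\begin{theorem}\label{thm}
There is an absolute constant $C$ with the following property. Let $B\ge1$ be an integer and let $d$ be the power of two in $[n^4,2n^4)$. One can sample in time $(nB)^C$
\begin{itemize}
\item a random network $f\in\F_{d,N}$ with $N\le Bn^C$ and $\sup|f|\le1$, and
\item a random vector $Y\in\R^{1+d}$ whose coordinates are centered and log-concave, with variances in $[n^{-C},1]$,
\end{itemize}
such that the following holds. Suppose that an algorithm with running time $t$ has advantage $\alpha$ in distinguishing
\[
\big(x_i,\ \J f(x_i)+2^{-B}\xi_i\big)_{i\le M}\qquad\text{from}\qquad\big(x_i,\ Y_i+2^{-B}\xi_i\big)_{i\le M},
\]
where the $Y_i$ are copies of $Y$ independent of everything else. Then the LWE problem can be solved with $2nM$ samples, in time $t+M(nB)^C$, with advantage at least
\[
\frac{\alpha}{Bn^C}-MBn^C2^{-n}.
\]
\end{theorem}

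The theorem itself is unconditional. The labels in the second distribution cannot be predicted from the inputs, which gives the following consequence.

\begin{corollary}\label{cor:learn}
Let $a\ge1$ and $c\in(0,1)$ be constants. Under Assumption~\ref{ass}, no algorithm learns $\F_{d,N}$ in time $\poly(d,N,1/\varepsilon)$ from Sobolev examples at noise level $2^{-d^a-N^c}$.

Suppose moreover that, for some $c_0>0$, no algorithm with running time $2^{n^{c_0}}$ has advantage $2^{-n^{c_0}}$ on LWE. Then, for some $c_1>0$, no such learner runs in time $\poly(d,1/\varepsilon)\,2^{N^{c_1}}$.
\end{corollary}

\begin{proof}
Take $N=Bn^C$, where $B$ is a power of $n$ large enough that $B\ge d^a+N^c$. Adding Gaussian noise raises the level from $2^{-B}$ to $\delta=2^{-d^a-N^c}$. Run the learner with $\varepsilon=n^{-C}/2$, enforce its time bound, and clip its hypothesis to $[-1,1]$.

Now estimate $\E(\hat f(x)-y_0)^2$ from $O(n^{2C})$ fresh examples, where $y_0$ is the value label. Under the first distribution this quantity is at most $\delta^2+n^{-C}/2$ with probability at least $2/3$. Under the second it is always at least $\delta^2+n^{-C}$. In both cases $y_0$ has bounded fourth moment, so Chebyshev's inequality gives a test with advantage at least $1/2$. Both claims follow from Theorem~\ref{thm}.
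\end{proof}

\begin{remark}
The same proof shows that it is hard to predict any fixed partial derivative of $f$.
\end{remark}

\subsection{Proof sketch of Theorem~\ref{thm}}

The network is a sum of \emph{blocks}. A block has one secret $w\in\{\pm1\}^n$ and is a sum of $d^2$ periodic ridge functions, whose directions $u_j$ are public linear images of $w$. Its gradient is $\sum_jh'(\theta_j)u_j$, where $h$ is the periodic profile and $\theta_j$ is the phase of the $j$-th ridge function.

$\bullet$ First, we remove the information carried by the law of the label. The directions satisfy $\sum_ju_ju_j^\top=dI$ for every secret. The slope of $h$ imitates a Gaussian independent of the value of $h$, up to moments of order $2n$. For independent phases, the low moments of the jet then do not depend on $w$. Gaussian coefficients hide a basis in the same way in lattice signatures \cite{gpv}, where they prevent the attack of \cite{nr}. Moment matching is a standard source of hard instances \cite{dks,cll}.

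$\bullet$ Second, we simulate the dependence of the label on the input. Given the phases, the jet is a low-degree polynomial in the secret, which resembles the observation of \cite{yanghe}. If the block is polynomially smaller than the noise, its likelihood ratio is therefore nearly a combination of characters $\ee(\ip aw)$ with small total weight. An LWE sample estimates one such character without bias. Rejection sampling turns the estimate into an example, although the reduction never computes a gradient. Shifting $a$ to produce functions of the secret is an idea from circular-secure encryption \cite{acps}, and rejection sampling is applied to LWE in \cite{brst}.

$\bullet$ Finally, we reduce the noise. Once a block has been replaced by labels independent of the input, it acts as noise itself. Polynomially many such blocks contain a Gaussian twice as large as the original noise, which hides blocks twice as large. After $B$ doublings the signal is inverse polynomial, while the true noise is still $2^{-B}$.

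\section{Applications to Model Extraction}\label{sec:app}

In this section $B=B(d)$ is any positive integer-valued polynomial. The proofs are in Appendix~\ref{app:rest}.

\subsection{Gradient explanations in finite precision}

A deployed model is deterministic, but it reports finitely many digits. This already prevents efficient extraction by a passive observer.

\begin{corollary}\label{cor:round}
Under Assumption~\ref{ass}, $\F_{d,N}$ cannot be learned in time $\poly(d,N,1/\varepsilon)$ from noiseless Sobolev examples whose label coordinates are rounded to the nearest multiple of $2^{-B}$.
\end{corollary}

\subsection{Local queries}

One may also allow queries near the training inputs, in the spirit of \cite{afk}. Unrestricted exact queries give a polynomial-time algorithm \cite{ckm}, whereas very local noisy ones do not.

\begin{corollary}\label{cor:local}
Let $r=d^{-\omega(1)}$. Suppose that the learner receives Sobolev examples at noise level $2^{-B}$. Suppose that it may also query $f$ adaptively within distance $r$ of any training input, with independent Gaussian noise of the same level. Under Assumption~\ref{ass}, it cannot learn $\F_{d,N}$ in time $\poly(d,N,1/\varepsilon)$.
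\end{corollary}

\section{An Algorithm for Narrow Networks}\label{sec:alg}

Gradients do confine the difficulty to the width. The following consequence of the active subspace method \cite{cdw} is included for comparison.

\begin{proposition}\label{prop:alg}
For $\delta\le1$ and $\varepsilon\le1/2$, the class $\F_{d,N}$ can be learned from Sobolev examples in time $\poly(d)\,(N/\varepsilon)^{O(N)}$.
\end{proposition}

When $d$ and $1/\varepsilon$ are polynomial in $N$, this is $2^{O(N\log N)}$. Under subexponential hardness of LWE, Corollary~\ref{cor:learn} matches it up to the power of $N$ in the exponent.

\section{Conclusions and Future Works}

Gradient labels reveal a hidden subspace, but they do not make wide networks efficiently learnable. Sobolev training thus has a superpolynomial gap between sample size and running time already for one hidden layer.

Two cases are not covered. Our width grows with the precision, so the result does not exclude an algorithm that reads labels to more than $N$ bits, and in particular one that uses exact real labels. We also do not treat Hessian or Laplacian labels for the squared ReLU networks of \cite{yanghe}. These would require a different profile.

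\appendix

\section{Construction of a Block}

\subsection{The profile}

The first lemma is an explicit case of Markov's moment problem \cite{kn}.

\begin{lemma}\label{lem:sets}
There are sets $E(\alpha)\subseteq[-1,1]$, increasing in $\alpha\in[0,1]$, each a union of at most $n+1$ intervals, such that
\[
\int_{E(\alpha)}v^r\,dv=\alpha\int_{-1}^1v^r\,dv\qquad(0\le r\le2n+1).
\]
\end{lemma}

\begin{proof}
Take $E(0)=\emptyset$ and $E(1)=[-1,1]$, and put $m=n+1$. For $|\alpha|<1$, Cauchy's formula gives
\[
F_\alpha(z):=\Big(\frac{z+1}{z-1}\Big)^\alpha=1+\frac{\sin\pi\alpha}{\pi}\int_{-1}^1\frac{\mu_\alpha(v)}{z-v}\,dv,\qquad \mu_\alpha(v)=\Big(\frac{1+v}{1-v}\Big)^\alpha .
\]
So for $\alpha\ne0$, a polynomial $Q$ is $\mu_\alpha$-orthogonal to all degrees below $m$ exactly when $QF_\alpha$ is a polynomial plus $O(z^{-m-1})$ at infinity.

Let $0<\alpha<1$, and let $Q$ be the monic orthogonal polynomial of degree $m$ for $\mu_\alpha$, with zeros $b_1<\dots<b_m$. Write $QF_\alpha=P+O(z^{-m-1})$. Then $PF_{-\alpha}=Q+O(z^{-m-1})$, so $P$ is the monic orthogonal polynomial of degree $m$ for $\mu_{-\alpha}$. The residues of $P/Q$ are positive multiples of the Gauss quadrature weights for $\mu_\alpha$. Hence the zeros of $P$ satisfy $-1<a_1<b_1<a_2<\dots<b_m<1$.

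Put $E(\alpha)=\bigcup_i[a_i,b_i]$. Then
\[
\int_{E(\alpha)}\frac{dv}{z-v}=\log\frac PQ=\log F_\alpha+O(z^{-2m-1})=\alpha\int_{-1}^1\frac{dv}{z-v}+O(z^{-2m-1}).
\]
Comparing coefficients gives the moments. Finally, $P$ and $Q$ are Jacobi polynomials with parameters $(\alpha,-\alpha)$ and $(-\alpha,\alpha)$. Zeros of Jacobi polynomials decrease in the first parameter and increase in the second \cite[Theorem 6.21.1]{szego}. So the sets are nested.
\end{proof}

\begin{lemma}\label{lem:profile}
There are $H\in[1/(12\sqrt n),1/4]$ and a continuous piecewise linear $h:\T\to[-H,H]$, with at most $4n^2$ pieces and $|h'|\le3\sqrt n$, such that
\[
\int_\T h^r\,(h')^l=\E U^r\cdot\E G^l\qquad(0\le r,l\le2n),
\]
where $U$ is uniform on $[-H,H]$ and $G\sim\mathcal N(0,1)$.
\end{lemma}

\begin{proof}
The Gauss--Hermite rule with $2n$ nodes reproduces the moments of $G$ up to order $4n-1$. Its nodes are $\pm t_1,\dots,\pm t_n$ with $0<t_i\le3\sqrt n$. Write $p_i/2$ for the weight of each of $\pm t_i$. Let $\mu=\sum_ip_it_i$ and $H=\mu/4$. Since $\sum_ip_i=\sum_ip_it_i^2=1$, we have $1/(3\sqrt n)\le\mu\le1$.

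Taking differences of the nested sets of Lemma~\ref{lem:sets} and rescaling, we obtain a partition $E_1,\dots,E_n$ of $[-H,H]$. It has at most $2n^2$ intervals in total, and
\[
\int_{E_i}v^r\,dv=\frac{p_it_i}{\mu}\cdot2H\,\E U^r=\frac{p_it_i}2\,\E U^r\qquad(r\le2n).
\]
Let $h$ rise from $h(0)=-H$ to $H$, with slope $t_i$ while its value lies in $E_i$. This takes time $\sum_i|E_i|/t_i=1/2$. Complete the period by $h(1-\theta)=h(\theta)$. A change of variables gives
\[
\int_\T h^r(h')^l=\sum_i\frac{t_i^l+(-t_i)^l}{t_i}\int_{E_i}v^r\,dv=\E U^r\cdot\E G^l.\qedhere
\]
\end{proof}

In particular, $h$ and $h'$ have mean zero and total variation at most $n^3$.

\subsection{The directions}

Index the coordinates of $\R^d$ by $\mathbb F_2^{\log_2d}$. Let $P_1,\dots,P_K$, with $K=d^2$, be the signed permutation matrices
\[
(P_{a,b}\,x)(t)=(-1)^{\ip bt}x(t+a).
\]
These are the real Pauli matrices. They satisfy $\operatorname{tr}(P_j^\top P_l)=0$ for $j\ne l$.

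Let $V\in\R^{d\times n}$ consist of the first $n$ columns of a uniformly random element of $SO(d)$. Put $\gamma=2n$. For $w\in\{\pm1\}^n$ and $\Omega\in\Z^K$ define
\[
u_j=\frac{P_jVw}{\sqrt n},\qquad \theta_j(x)=\gamma\ip{u_j}x,\qquad A_\Omega=\frac{\gamma}{\sqrt n}\sum_j\Omega_jP_jV .
\]
Then $\|u_j\|=1$ and
\begin{equation}\label{eq:phase}
\ip\Omega{\theta(x)}=\ip{A_\Omega^\top x}{w}.
\end{equation}

\begin{lemma}\label{lem:frame}
\textup{(i)} For every $V$ and $w$, $\sum_ju_ju_j^\top=dI_d$.

\textup{(ii)} With probability at least $1-2^{-n}$ over $V$, every nonzero $\Omega\in\Z^K$ with at most $2n$ nonzero entries satisfies $A_\Omega^\top A_\Omega\succeq nI_n$.
\end{lemma}

\begin{proof}
The matrices $P_j/\sqrt d$ form an orthonormal basis of $\R^{d\times d}$. For a unit vector $u$, Parseval's identity gives $\sum_j\ip y{P_ju}^2=d\|yu^\top\|_F^2=d\|y\|^2$. This proves (i).

For (ii), fix $j\ne l$ and unit vectors $v,v'\in\R^n$. The quantity $\ip{Vv}{P_j^\top P_lVv'}$ has mean $\ip v{v'}\operatorname{tr}(P_j^\top P_l)/d=0$ and is a $2$-Lipschitz function on $SO(d)$. By concentration of measure \cite[Chapter 5]{meckes}, its absolute value exceeds $1/(8n)$ with probability at most $2e^{-cd/n^2}\le2e^{-cn^2}$, for an absolute $c>0$.

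Take a union bound over $j,l$ and over $v,v'$ in a $1/4$-net of size $9^n$. With the stated probability, $\|V^\top P_j^\top P_lV\|\le1/(4n)$ for all $j\ne l$. Since $\|\Omega\|_1^2\le2n\|\Omega\|_2^2$,
\[
A_\Omega^\top A_\Omega\succeq\frac{\gamma^2}n\Big(\|\Omega\|_2^2-\frac{\|\Omega\|_1^2}{4n}\Big)I_n\succeq2nI_n.\qedhere
\]
\end{proof}

The reduction draws $V$ itself. From now on we fix a $V$ satisfying (ii); the failure probability is absorbed in the error term of Theorem~\ref{thm}. Define the \emph{block} with secret $w$, and its \emph{ideal jet}, by
\begin{equation}\label{eq:block}
g_w(x)=\frac1\gamma\sum_{j=1}^Kh(\theta_j(x)),\qquad \zeta=\Big(\frac1\gamma\sum_{j=1}^KU_j,\ \sqrt d\,\mathbf G\Big).
\end{equation}
Here the $U_j$ are uniform on $[-H,H]$, $\mathbf G\sim\mathcal N(0,I_d)$, and all are independent. The law of $\zeta$ depends on neither $w$ nor $V$.

\section{Lemmas Related to Simulation}

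We first convert an LWE sample into an unbiased estimate of a character at a uniform point of the torus.

\begin{lemma}\label{lem:oracle}
One sample can be efficiently transformed into a pair $(a,Z)\in\T^n\times\mathbb C$ with $a$ uniform and $|Z|\le8$. For an LWE sample with secret $w$, $\E[Z\mid a]=\ee(\ip aw)$. For a uniform sample, $\E[Z\mid a]=0$.
\end{lemma}

\begin{proof}
Let the sample be $(a_0,b_0)$. Draw $r$ uniformly from $[0,1/q)^n$. Put $p=\lfloor q/4\rfloor$, so that $\sin(2\pi p/q)\ge1/2$. For $w_l=\pm1$,
\[
\ee(r_lw_l)=\cos(2\pi r_l)+\lambda_l\big(\ee(pw_l/q)-\ee(-pw_l/q)\big),\qquad\lambda_l=\frac{\sin(2\pi r_l)}{2\sin(2\pi p/q)},
\]
and $|\lambda_l|\le2\pi/q$. Independently for each $l$, draw
\[
(v_l,z_l)=\begin{cases}\big(0,\ \cos(2\pi r_l)/(1-1/n)\big)&\text{with probability }1-1/n,\\ \pm(p,\ 2n\lambda_l)&\text{with probability }1/(2n)\text{ each}.\end{cases}
\]
Then $z=\prod_lz_l$ satisfies $\E[z\,\ee(\ip vw/q)\mid r]=\ee(\ip rw)$. Since $q\ge16n$, we have $|z|\le(1-1/n)^{-n}\le4$.

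Output $a=(a_0-v)/q+r$ and $Z=z\,\ee(b_0/q)/\kappa$. The vector $a_1=a_0-v$ is uniform in $\Z_q^n$ and independent of $(v,r)$. Hence $a$ is uniform, and it determines $(a_1,r)$. In the LWE case,
\[
\E[Z\mid a_1,r]=\ee(\ip{a_1}w/q)\,\ee(\ip rw)=\ee(\ip aw).
\]
In the uniform case, $\ee(b_0/q)$ is centered and independent of the rest.
\end{proof}

Next we lift a point of the torus to a Gaussian input, using the convolution method of \cite{peikert}.

\begin{lemma}\label{lem:lift}
Let $A\in\R^{d\times n}$ satisfy $A^\top A\succeq nI$. Given $a\in\T^n$, one can efficiently sample $x$ with $A^\top x\equiv a\pmod{\Z^n}$, in such a way that $x\simeq\mathcal N(0,I_d)$ when $a$ is uniform.
\end{lemma}

\begin{proof}
Let $D=A(A^\top A)^{-1}$, so that $A^\top D=I$ and $nDD^\top\preceq I$. Draw $x'\sim\mathcal N(0,I-nDD^\top)$. Then draw $g$ from $\mathcal N(0,nI_n)$ conditioned on $g\equiv a-A^\top x'\pmod{\Z^n}$. This is a product of one-dimensional discrete Gaussians. Output $x=x'+Dg$.

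If $a$ is uniform, then $a-A^\top x'$ is uniform and independent of $x'$, so $g$ is independent of $x'$. The distance from the law of $g$ to $\mathcal N(0,nI_n)$ equals the distance from the uniform law to $\mathcal N(0,nI_n)\bmod\Z^n$. By Fourier expansion this is at most $n\sum_{k\ge1}e^{-2\pi^2nk^2}\le2^{-n}$. An exactly Gaussian $g$ gives an exactly standard Gaussian $x$.
\end{proof}

The following definition describes the functions that these two lemmas let us simulate.

\begin{definition}
A function $F$ on $\T^K\times\{\pm1\}^n$ has an \emph{$(\ell,\rho)$-expansion} if
\[
F(\theta,w)=\E\big[z\,\ee(\ip\Omega\theta+\ip vw)\big]\qquad\text{for all }\theta,w.
\]
Here $(\Omega,v,z)\in\Z^K\times\T^n\times\mathbb C$ is an efficiently samplable triple, whose law does not depend on $(\theta,w)$, with $|z|\le\rho$ and at most $\ell$ nonzero entries in $\Omega$.
\end{definition}

Suppose that $F_i$ has an $(\ell_i,\rho_i)$-expansion. Then $\sum_iF_i$ has a $(\max_i\ell_i,\sum_i\rho_i)$-expansion: choose $i$ with probability proportional to $\rho_i$ and rescale $z$. Also, $\prod_iF_i$ has a $(\sum_i\ell_i,\prod_i\rho_i)$-expansion: draw independent triples, add the $\Omega$'s and the $v$'s, and multiply the $z$'s.

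Finally, write
\[
\Psi(y,s)=\ip ys-\tfrac12\|s\|^2,\qquad T(y,s)=\sum_{r=0}^n\frac{\Psi(y,s)^r}{r!}.
\]
Thus $\varphi(y-s)=\varphi(y)e^{\Psi(y,s)}$, and $T$ is a polynomial of degree $2n$ in $s$.

\begin{lemma}\label{lem:taylor}
For every $s$, $\int|\varphi(y-s)-\varphi(y)T(y,s)|\,dy\le2^{1-n}e^{3\|s\|^2}$.
\end{lemma}

\begin{proof}
Taylor's theorem gives
\[
|e^\Psi-T|\le(1+e^\Psi)\frac{|\Psi|^{n+1}}{(n+1)!}\le2^{-n-1}(1+e^\Psi)e^{2|\Psi|}.
\]
Under each of the densities $\varphi$ and $\varphi e^\Psi$, the variable $\Psi$ is Gaussian with variance $\|s\|^2$ and mean of absolute value $\|s\|^2/2$. In both cases $\E e^{2|\Psi|}\le2e^{3\|s\|^2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm}}

Put
\[
\rho=\frac1{100(d+1)},\qquad\eta=\frac{\rho}{Kn^4}.
\]

\subsection{One block below the noise level}

\begin{proposition}\label{prop:block}
There is a $\poly(n)$-time algorithm that reads at most $2n$ samples and outputs $(x,y)\in\R^d\times\R^{1+d}$. For every $w\in\{\pm1\}^n$, its output satisfies
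\[
(x,y)\simeq\begin{cases}(X,\ \xi+\eta\J g_w(X))&\text{on LWE samples with secret }w,\\ (X,\ \xi+\eta\zeta)&\text{on uniform samples},\end{cases}
\]
where $X\sim\mathcal N(0,I_d)$, $\xi\sim\mathcal N(0,I_{1+d})$ and $\zeta$ are independent.
\end{proposition}

\begin{proof}
\emph{Step 1: an expansion of the jet.} We have $\eta\J g_w(x)=s(\theta(x),w)$, where
\[
s(\theta,w)=\eta\sum_{j=1}^K\big(h(\theta_j)/\gamma,\ h'(\theta_j)u_j\big).
\]
Let $\tilde s$ be obtained by replacing $h$ and $h'$ with their Fourier sums over $0<|\omega|<4^n$. The Fourier coefficients of $h$ and $h'$ are at most $n^3/(2\pi|\omega|)$ in absolute value. So each replacement has $L^2(\T)$ error at most $n^32^{-n}$.

Each of the two Fourier sums, evaluated at $\theta_j$, has a $(1,n^4)$-expansion. To obtain it, choose one of the $2n$ dyadic ranges for $|\omega|$ uniformly, and then choose $\omega$ uniformly in that range. A given $\omega$ is chosen with probability at least $1/(4n|\omega|)$. Let $z$ be its coefficient divided by its probability.

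The identity $w_l=-i\,\ee(w_l/4)$ is a $(0,1)$-expansion of $w_l$. Each coordinate of $u_j$ is a linear form in $w$ whose coefficients have $\ell^1$ norm at most $1$. Therefore every coordinate of $\tilde s$ has a $(1,\rho)$-expansion. All coordinates of $s$ and $\tilde s$ are bounded by $\rho$.

We use two laws for the phases: $\theta(X)$, and a uniform $\Theta\in\T^K$. Under both, each phase has density at most $2$ on $\T$, so $\E\|s-\tilde s\|\le2^{-n}$. Also $\int|\varphi(y-s)-\varphi(y-\tilde s)|\,dy\le\|s-\tilde s\|$. Together with Lemma~\ref{lem:taylor}, this gives
\begin{align}
\varphi(x)\,\varphi\big(y-s(\theta(x),w)\big)&\simeq\varphi(x)\varphi(y)\,T\big(y,\tilde s(\theta(x),w)\big),\label{eq:a}\\
\E\,\varphi\big(y-s(\Theta,w)\big)&\simeq\varphi(y)\,\E\,T\big(y,\tilde s(\Theta,w)\big).\label{eq:b}
\end{align}

\emph{Step 2: the constant Fourier term is public.} The coordinates of $\Theta$ are independent. By Lemma~\ref{lem:profile}, the moments of $s(\Theta,w)$ up to order $2n$ are unchanged when each pair $(h(\Theta_j),h'(\Theta_j))$ is replaced by an independent pair $(U_j,G_j)$. By Lemma~\ref{lem:frame}(i), $\sum_jG_ju_j\sim\mathcal N(0,dI)$. Hence
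\[
\E\,T\big(y,s(\Theta,w)\big)=\E\,T(y,\eta\zeta)\qquad\text{for every }y\text{ and }w.
\]
We have $\E e^{3\|\eta\zeta\|^2}\le e^{3\rho^2}(1-6\eta^2d)^{-d/2}\le2$. Applying Lemma~\ref{lem:taylor} to both sides and using \eqref{eq:b}, we get
\[
\varphi(y)\,\E\,T\big(y,\tilde s(\Theta,w)\big)\simeq p_0(y),\qquad p_0(y):=\E\,\varphi(y-\eta\zeta).
\]
Here $p_0$ is the density of $\xi+\eta\zeta$. Define the real-valued function
\[
T_1(y,\theta,w)=T\big(y,\tilde s(\theta,w)\big)-\E\,T\big(y,\tilde s(\Theta,w)\big).
\]
By \eqref{eq:a}, the density $p_w$ of $(X,\xi+\eta\J g_w(X))$ satisfies
\begin{equation}\label{eq:c}
p_w(x,y)\simeq\varphi(x)\big[p_0(y)+\varphi(y)T_1(y,\theta(x),w)\big].
\end{equation}

\emph{Step 3: an expansion of the other terms.} Let $\mathcal G=\{y:\|y\|\le2\sqrt{d+1}\}$. For $y\in\mathcal G$ we have $\|y\|_1\rho+(d+1)\rho^2/2\le1/40$, so $\Psi(y,\tilde s)$ has a $(2,1/40)$-expansion. Since $e^{1/40}-1<1/32$, the function $T(y,\tilde s)-1$ has a $(2n,1/32)$-expansion, which can be sampled efficiently given $y$. Averaging over $\theta$ keeps exactly the terms with $\Omega=0$. Therefore
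\begin{equation}\label{eq:d}
T_1(y,\theta,w)=\E\big[\mathbf 1_{\Omega\ne0}\,z\,\ee(\ip\Omega\theta+\ip vw)\big].
\end{equation}

\emph{Step 4: the algorithm.} One trial runs as follows.
\begin{enumerate}
\item Draw $y\sim\mathcal N(0,I_{1+d})$ and an independent $\zeta$. Reject if $y\notin\mathcal G$ or $\|\eta\zeta\|>2\rho$.
\item Draw $(\Omega,v,z)$ from the expansion of Step 3.
\item If $\Omega=0$, draw $x\sim\mathcal N(0,I_d)$ and set $Z=0$. Otherwise obtain $(a,Z)$ from a fresh sample by Lemma~\ref{lem:oracle}, and draw $x$ with $A_\Omega^\top x\equiv a-v$ by Lemmas~\ref{lem:frame}(ii) and~\ref{lem:lift}.
\item Accept $(x,y)$ with probability $\frac12\big(e^{\Psi(y,\eta\zeta)}+\operatorname{Re}(zZ)\big)$.
\end{enumerate}
The last number lies in $[0,1]$, because $|\Psi(y,\eta\zeta)|\le1/20$ and $|zZ|\le1/4$. No step uses $w$.

Condition on $(y,\zeta,\Omega,v,z)$ with $\Omega\neq0$. Then $a-v$ is uniform, so $x\simeq\mathcal N(0,I_d)$. Given $a$, the variables $x$ and $Z$ are independent, and $x$ determines $a$. In the LWE case, \eqref{eq:phase} therefore gives
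\[
\E[Z\mid x]=\ee\big(\ip{A_\Omega^\top x+v}{w}\big)=\ee\big(\ip\Omega{\theta(x)}+\ip vw\big).
\]
In the uniform case $\E[Z\mid x]=0$.

The event $\|\eta\zeta\|>2\rho$ implies $\|\mathbf G\|>2\sqrt d$, so it has probability at most $e^{-d/2}$. By \eqref{eq:d}, the subprobability measure of the pairs accepted in one trial is within $n^{O(1)}2^{-n}$ of the measure with density
\[
\begin{cases}\tfrac12\mathbf 1_{\mathcal G}(y)\,\varphi(x)\big[p_0(y)+\varphi(y)T_1(y,\theta(x),w)\big]&\text{in the LWE case},\\[2pt] \tfrac12\mathbf 1_{\mathcal G}(y)\,\varphi(x)p_0(y)&\text{in the uniform case}.\end{cases}
\]
Both target laws give mass at most $2^{-n}$ to $\{y\notin\mathcal G\}$. By \eqref{eq:c}, the two densities are thus $\simeq\frac12p_w$ and $\simeq\frac12\varphi(x)p_0(y)$, respectively.

Output the first accepted pair among $2n$ independent trials, or an arbitrary pair if none is accepted. The latter happens with probability at most $(2/3)^{2n}\le2^{-n}$.
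\end{proof}

\subsection{Ideal jets contain larger Gaussian noise}

Put $\lambda=\eta H/\gamma$, $R_0=\lceil8n/\lambda^2\rceil$ and $R=2nR_0$. Then $R=\poly(n)$. The next proof uses the classical device of splitting a density as a mixture.

\begin{lemma}\label{lem:split}
If $\zeta_1,\dots,\zeta_R$ are independent ideal jets, then $\eta\sum_{i\le R}\zeta_i\simeq2\xi+\Delta$. Here $\xi\sim\mathcal N(0,I_{1+d})$, and $\Delta$ is independent of $\xi$ and efficiently samplable.
\end{lemma}

\begin{proof}
The value part and the gradient part are independent. The gradient part is Gaussian with covariance $\eta^2dR\,I\succeq4I$, so it splits exactly.

The value part is a sum of $RK$ independent variables, each uniform on $[-\lambda,\lambda]$. Let $\nu$ be $\mathcal N(0,\lambda^2/(2n))$ conditioned on this interval. It is within $2e^{-n}$ of the unconditioned Gaussian, and its density is at most $n/(2\lambda)$. Hence the uniform law equals $\frac1n\nu+(1-\frac1n)\nu'$ for a probability law $\nu'$, which can be sampled by rejection.

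By the Chernoff bound, at least $R_0$ summands come from $\nu$, except with probability $e^{-R_0/4}\le2^{-n}$. On this event, the sum of the first $R_0$ of them is independent of the sum of all other summands. It is within $2R_0e^{-n}$ of a Gaussian with variance $R_0\lambda^2/(2n)\ge4$. Put the excess variance and the other summands into $\Delta$.
\end{proof}

\subsection{The full network}

\begin{proof}[Proof of Theorem~\ref{thm}]
Draw independent uniform secrets $w_{\ell,i}$ for $0\le\ell\le B$ and $1\le i\le R$. Set
\[
F=\sum_{\ell=0}^B2^{-\ell}\eta\sum_{i=1}^Rg_{w_{\ell,i}},\qquad Y'=\sum_{\ell=0}^B2^{-\ell}\eta\sum_{i=1}^R\zeta_{\ell,i},
\]
with independent ideal jets $\zeta_{\ell,i}$.

\emph{Hybrids.} Start from $M$ examples $(x,\J F(x)+2^{-B}\xi)$. Replace the jets $\J g_{w_{\ell,i}}(x)$ by ideal jets, drawn afresh for each example. Do this one block at a time, in the order $\ell=B,B-1,\dots,0$. After $(B+1)R$ steps the examples have the form $(x,Y'+2^{-B}\xi)$.

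Consider the step that replaces a block of level $\ell$ with secret $w$. In both adjacent hybrids the label contains an independent summand $2^{-\ell}\xi'$ with $\xi'$ standard Gaussian, up to an error of $n^{O(1)}2^{-n}$ per example. For $\ell=B$ this summand is the true noise. For $\ell<B$, all blocks of level $\ell+1$ have already been replaced, and Lemma~\ref{lem:split} extracts it from their sum. The labels in the two hybrids can therefore be written as
\[
2^{-\ell}\big(\xi'+\eta\J g_w(x)\big)+\Delta'+\J F'(x)\qquad\text{and}\qquad2^{-\ell}\big(\xi'+\eta\zeta\big)+\Delta'+\J F'(x).
\]
Here $\Delta'$ is efficiently samplable and independent of everything else. The function $F'$ is the sum of the blocks to be replaced later, whose secrets are independent of $w$.

The reduction chooses one step uniformly and draws the secrets of $F'$ itself. It calls Proposition~\ref{prop:block} $M$ times and maps each output $(x,y)$ to $(x,2^{-\ell}y+\Delta'+\J F'(x))$, with a fresh $\Delta'$. LWE samples yield the first hybrid and uniform samples yield the second, each up to an error of $Mn^{O(1)}2^{-n}$. By telescoping, an advantage $\alpha$ between the two ends gives an advantage of at least
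\[
\frac{\alpha}{(B+1)R}-Mn^{O(1)}2^{-n}
\]
on LWE.

\emph{Conversion to a ReLU network.} In every ridge function, keep $t\mapsto h(\gamma t)/\gamma$ on $[-n,n]$ and extend it continuously by constants. The result has at most $8\gamma n^3+1$ breakpoints, and its slope changes by at most $6\sqrt n$ at each. It is thus a constant plus at most $n^5$ ReLUs, whose coefficients have absolute sum at most $n^5$. Its absolute value is at most $1$. The modification affects one of the $M$ examples with probability at most $2M(B+1)RKe^{-n^2/2}$.

Let $\Lambda=2RKn^5$, which does not depend on $B$. Let $f$ be the modified $F$ divided by $\Lambda$, and let $Y=Y'/\Lambda$. Since $\eta\le1$ and $\sum_\ell2^{-\ell}\le2$, we have $\sup|f|\le1$ and $f\in\F_{d,N}$ with $N\le(B+1)RKn^5$. Each coordinate of $Y$ is a sum of independent centered uniform or Gaussian variables, so it is log-concave. Its variance lies in $[4/\Lambda^2,1]$, where level $0$ alone gives the lower bound.

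The reduction divides its labels by $\Lambda$. It then adds Gaussian noise to raise the noise level from $2^{-B}/\Lambda$ to $2^{-B}$, and runs the given algorithm. The theorem follows for a large enough integer $C$.
\end{proof}

\section{Proofs for Sections~\ref{sec:app} and~\ref{sec:alg}}\label{app:rest}

For both corollaries, apply Theorem~\ref{thm} with $B+n$ in place of $B$, and write $\delta=2^{-B-n}$. It is enough to simulate the learner's view, up to negligible error, from Sobolev examples at noise level $\delta$. The test in the proof of Corollary~\ref{cor:learn} then contradicts Assumption~\ref{ass}.

\begin{proof}[Proof of Corollary~\ref{cor:round}]
Round the noisy labels. The result equals the rounded noiseless label unless $\|\xi\|_\infty>n$, or some coordinate of the noisy label is within $n\delta$ of a midpoint of the grid $2^{-B}\Z$. The first event has negligible probability.

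The second event can be checked efficiently. A coordinate of $Y+\delta\xi$ is log-concave with variance at least $n^{-C}$, so its density $p$ is unimodal and at most $n^C$. Hence $\sum_{j\in\Z}p(t+j2^{-B})\le2^B+2n^C$ for all $t$. Under the second distribution of Theorem~\ref{thm}, the event therefore has probability at most $2n\delta(2^B+2n^C)$ per coordinate, which is negligible. By the theorem and Assumption~\ref{ass}, its probability under the first distribution is negligible too.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
Except with probability $MNr$, no hyperplane of a neuron passes within distance $r$ of a training input. Then $f(x+v)=\ip{\J f(x)}{(1,v)}$ for every allowed query $x+v$.

For an example $(x,y)$, report $y$ as its label and $\ip y{(1,v)}$ as the answer to the query $x+v$. Add fresh Gaussian noise of level $2^{-B}$ to each. Given the original noise $\xi$, every response has the correct covariance, and its mean is off by at most $2\delta\|\xi\|$. This costs at most $2^{1-n}\|\xi\|$ in total variation per response, which is negligible in total.
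\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
Let $k=\min\{N,d\}$. The matrix $\Sigma=\E\nabla f\nabla f^\top$ has rank at most $k$. With $\poly(d,1/\varepsilon)$ examples, the empirical second moment $\hat\Sigma$ of the gradient labels is within $\varepsilon/(8\sqrt k)$ of $\Sigma+\delta^2I$ in Frobenius norm, with probability $9/10$.

Let $\Pi$ project onto the top $k$ eigenvectors of $\hat\Sigma$. Let $\Pi^*$ be a rank-$k$ orthogonal projection whose range contains that of $\Sigma$. Then
\[
\E\|(I-\Pi)\nabla f\|^2=\ip{\Pi^*-\Pi}{\Sigma+\delta^2I}\le\ip{\Pi^*-\Pi}{\Sigma+\delta^2I-\hat\Sigma}\le\varepsilon/4 .
\]
By the Gaussian Poincar\'e inequality, $\bar f=\E[f\mid\Pi x]$ satisfies $\E(f-\bar f)^2\le\varepsilon/4$.

The function $\bar f$ is $1$-Lipschitz in $k$ variables and has fourth moment $O(1)$. Given $\Pi x$, a fresh value label has mean $\bar f$ and variance at most $2$. Outside a centered box of side $O(\sqrt{\log(k/\varepsilon)})$, predicting zero costs at most $\varepsilon/4$. Inside it, average the labels over cubes whose diameter is a small multiple of $\sqrt\varepsilon$. There are $(k/\varepsilon)^{O(k)}$ cubes. By the standard bound for partitioning estimates \cite[Theorem 4.3]{gkkw} and Markov's inequality, $(k/\varepsilon)^{O(k)}$ examples give squared error at most $\varepsilon/4$ on the box with probability $9/10$. Since $f-\bar f$ is orthogonal to all functions of $\Pi x$, the total error is at most $\varepsilon$.
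\end{proof}

\end{document}
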